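# Sharp Last-Iterate Generalization Bounds for Noisy Iterative Algorithms with Any Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao and Calmon bound the generalization gap of a single-pass noisy iterative algorithm by a sum of time-discounted terms, one per iteration. We prove a bound that allows any number of passes in any fixed order, keeps the discount, and adds the terms in squares. For a single pass it never exceeds their $\chi^2$ bound, and it can be smaller by a factor of order $\sqrt T$, where $T$ is the number of iterations.

For Gaussian noise, bounded losses and cyclic order, we determine the worst-case gap of the last iterate, without convexity or smoothness of the loss. Let $n$ be the sample size, $b$ the batch size, and $\varepsilon\ll1$ the ratio of the largest update to the noise level. The gap is $\Theta(\min\{1,\varepsilon\sqrt T/n\})$ until $T$ is of order $nb/\varepsilon^4$, and it is of constant order a polylogarithmic factor later. Any bound valid for the whole trajectory is already of constant order at $T\approx nb/\varepsilon^2$, up to a logarithm.

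## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. points from an unknown distribution $\mu$, and let $\ell$ be a loss function. A learner seeks $w\in\mathcal W\subseteq\mathbb R^d$ with small population risk $L_\mu$, but observes only the empirical risk $L_S$:

$$L_\mu(w)\triangleq\mathbb E_{Z\sim\mu}[\ell(w,Z)],\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

We study the noisy iterative algorithm

$$W_t=\mathsf{Proj}_{\mathcal W}\Big(W_{t-1}-\frac{\eta_t}{b_t}\sum_{i\in\mathcal B_t}g(W_{t-1},Z_i)+m_tN_t\Big),\qquad t=1,\dots,T.\tag{1}$$

Here $g$ is an update direction, such as a clipped gradient, and $\mathcal B_t\subseteq[n]$ is a batch of size $b_t$. The noises $N_t$ are i.i.d., and the data, the noises and $W_0$ are independent. Our object is the expected generalization gap

$$\mathsf{gen}\triangleq\mathbb E[L_\mu(W_T)-L_S(W_T)].$$

The main theorem of Wang, Gao and Calmon (2021) assumes that no point is used twice, that $\mathcal W$ is compact, and that $g$ is bounded. Its $\chi^2$ version reads

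$$\mathsf{gen}\le\frac{\sigma_0}{n}\sum_{t=1}^T\sqrt{c_tQ_t}.\tag{2}$$

In (2), $\sigma_0^2$ is the variance of the test loss, $c_t$ measures the dispersion of the updates at time $t$ relative to the noise, and $Q_t$ is a decay factor. Their KL and total variation versions are also sums over iterations. Their separate multi-pass bound has no decay factor.

We improve this theorem in three steps.

1. **Any order and any noise (Theorem 6).** We drop the single-pass assumption. Our bound is at most (2) for a single pass, and it always implies
$$|\mathsf{gen}|\le\frac{\sigma_0}{n}\Big(2\sum_{t=1}^Tc_t\sqrt{Q_t}\Big)^{1/2}.$$
When a point is reused, $c_t$ includes a weight that measures how much the *current iterate* depends on that point.

2. **Reuse is harmless for a long time (Theorem 8, Corollary 9).** Suppose the noise is Gaussian, $\|g\|_2\le K$ and $\ell\in[0,A]$, and set $\varepsilon=\eta K/m$. Let $\tau$ be the number of steps in which the algorithm forgets its state. For any ordering of each epoch,
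$$|\mathsf{gen}|\lesssim\frac{A\varepsilon}{n}\sqrt{\min\{T,\tau\}}\qquad\text{if }\varepsilon\ll b\text{ and }\min\{T,\tau\}\ll\frac{nb}{\varepsilon^4}.$$
The full statement is distribution-dependent.

3. **Sharpness (Theorem 12).** The rate $\varepsilon\sqrt T/n$ is optimal up to a constant. For cyclic order, the horizon $nb/\varepsilon^4$ is optimal up to logarithms.

The first step uses a martingale representation of the gap. The second uses a property of cascaded Gaussian channels: an arbitrary drift of size $\varepsilon$ cannot prevent the noise from diluting a perturbation during the next $\Theta(\varepsilon^{-2})$ steps.

### 1.1 Related Works

Information-theoretic analyses of (1) begin with Pensia et al. (2018), who build on Xu and Raginsky (2017). Wang et al. (2021) introduced the decay factor in (2), and Lee et al. (2026) extended that approach to domains of infinite diameter. For cyclic order, the multi-pass bound of Wang et al. has worst-case order $A\varepsilon\sqrt{T/(nb)}$. Ours is smaller by a factor of order $\sqrt{n/b}$, even before any decay is used.

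Bounds that add the iterations in squares, with prefactor $1/n$, are known when each batch is sampled independently (Mou et al., 2018; Li et al., 2020; Banerjee et al., 2022). The bound of Banerjee et al. involves the same gradient discrepancy as Theorem 8 and is the closest to it in form. It relies on the randomness of the batches and has no decay factor.

Privacy amplification by shuffling (Erlingsson et al., 2019; Feldman et al., 2021) yields a distribution-free rate $\varepsilon/\sqrt n$, up to logarithms, for one pass with $b=1$. It composes over freshly shuffled epochs. Feldman and Shenfeld (2025) treat the related random allocation scheme. Thus the worst-case single-pass rate was anticipated by this literature. These results control the whole trajectory, and Theorem 12(c) shows that no result of that type can reach our horizon for a fixed order.

Time-uniform bounds for non-convex stochastic gradient Langevin dynamics (SGLD) are known under smoothness and dissipativity (Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023). Harel et al. (2025) and Dupuis et al. (2025) prove time-uniform bounds of order $n^{-1/2}$, for processes with a Gibbs stationary law and for Poissonized Markov algorithms, respectively. The bound of Harel et al. is polynomial in the inverse temperature, so it is incomparable with our time-uniform $1/n$ bound.

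We use the shift couplings of privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024). For smooth convex losses, these show that $k$ further steps divide the divergence caused by one update by $k$. Lemma 4 obtains this conclusion, up to a constant, for every bounded measurable drift when $k\lesssim\varepsilon^{-2}$.

## 2 Preliminaries

### 2.1 Notations

All spaces are standard Borel and all maps are measurable. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for the norm of a random variable, and $\bar\Phi$ for the standard Gaussian tail function. A centered variable $X$ has *variance proxy* $s$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s/2}$ for all $\lambda$.

As in Wang et al. (2021), define

$$\mathsf C(x,x';m)\triangleq\mathrm D_{\chi^2}(P_{x+mN}\,\|\,P_{x'+mN}),\qquad \delta(a,m)\triangleq\sup_{\|x-x'\|\le a}\mathrm D_{\rm TV}(P_{x+mN}\,\|\,P_{x'+mN}).$$

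The cost $\mathsf C$ depends only on $(x-x')/m$. For standard Gaussian noise it equals $\exp(\|x-x'\|_2^2/m^2)-1$.

We use the following inequality of Rio (2009, Theorem 2.1). If $(Y_j)$ are martingale differences, then

$$\Big\|\sum_jY_j\Big\|_{L^4}^2\le3\sum_j\|Y_j\|_{L^4}^2.\tag{3}$$

### 2.2 Strong Data Processing Inequalities

The Dobrushin coefficient of a Markov kernel is the largest total variation distance between two of its output laws. It is submultiplicative under composition. A kernel with coefficient at most $q$ contracts every $f$-divergence by the factor $q$ (Cohen et al., 1998). We need two standard consequences.

**Lemma 1.** *Suppose the kernel from $X$ to $Y$ has Dobrushin coefficient at most $q$. For every $\varphi(Y)\in L^2$ and every centered $\psi(X)\in L^4$,*

$$\mathsf{Var}(\mathbb E[\varphi(Y)\mid X])\le q\,\mathsf{Var}(\varphi(Y)),\qquad \|\mathbb E[\psi(X)\mid Y]\|_{L^4}\le2q^{1/4}\|\psi(X)\|_{L^4}.$$

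*Proof.* See Appendix A. ∎

## 3 Properties of Additive Noise Channels

In this section $N_1,N_2,\dots$ are independent standard Gaussian vectors, and $\Pi$ is the Euclidean projection onto a closed convex set. We write $\mathcal E_\theta\triangleq e^{\theta G-\theta^2/2}$ with $G\sim N(0,1)$.

The first lemma is a form of the Gaussian composition theorem of Dong et al. (2022).

**Lemma 2.** *Let $u_j$ be a function of $N_1,\dots,N_{j-1}$ with $\|u_j\|_2\le\theta_j$, where the $\theta_j$ are constants. Set*

$$\Lambda=\exp\sum_{j=1}^k\Big(\langle u_j,N_j\rangle-\tfrac12\|u_j\|_2^2\Big),\qquad \theta^2=\sum_{j=1}^k\theta_j^2.$$

*Under the measure with density $\Lambda$, the vectors $N_j-u_j$ are independent standard Gaussians. Moreover, $\mathbb E\psi(\Lambda)\le\mathbb E\psi(\mathcal E_\theta)$ for every convex $\psi\ge0$.*

*Proof.* See Appendix B.1. ∎

We call such a $\Lambda$ a *shift density of size $\theta$*. The next lemma adapts the coupling by change of measure of Arnaudon et al. (2006), and the shift arguments cited above, to a bounded drift.

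**Lemma 3.** *Let $X_j=\Pi(X_{j-1}+a_j(X_{j-1})+N_j)$, where $\|a_j\|_2\le\varepsilon$. For any starting points $x,y\in\mathbb R^d$, there is a shift density $\Lambda$ of size*

$$\theta=2\varepsilon\sqrt k+\|x-y\|_2/\sqrt k$$

*such that $\mathbb E_y\varphi(X_k)=\mathbb E_x[\Lambda\varphi(X_k)]$ for all bounded $\varphi$. In particular, the two laws of $X_k$ are within $1-2\bar\Phi(\theta/2)$ in total variation.*

*Proof.* See Appendix B.2. ∎

The term $2\varepsilon\sqrt k$ does not vanish as $y\to x$, so Lemma 3 is too weak to track one data point. The following estimate removes that term.

**Lemma 4.** *Let $U_1=x$, $X_j=\Pi(U_j+N_j)$ and $U_{j+1}=X_j+a_{j+1}(X_j)$, where $\|a_j\|_2\le\varepsilon$. Let $P_x$ be the law of $X_k$. Suppose that $k=1$ or $k\varepsilon^2\le1/100$. If $\|x-y\|_2\le1/5$, then*

$$\Big\|\frac{\mathrm dP_y}{\mathrm dP_x}-1\Big\|_{L^4(P_x)}\le\frac{5\|x-y\|_2}{\sqrt k}.$$

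*Proof.* See Appendix B.3. ∎

The estimate is dimension-free, and the drift may be discontinuous. Its proof is a discrete version of the classical Duhamel argument for heat equations with bounded drift.

## 4 Generalization Bounds for Noisy Iterative Algorithms

The batches $\mathcal B_1,\dots,\mathcal B_T$ are fixed and may overlap arbitrarily. A random schedule that is independent of everything else is covered by conditioning on it.

Let $Z_0\sim\mu$ be a fresh point and put $\mathcal D=(Z_0,\dots,Z_n)$. Given $\mathcal D$, the iterates form a Markov chain with kernels $\mathsf P_t$ and marginal laws $\nu_t$. Write $\mathsf P_t^i$ and $\nu_t^i$ for the same objects when $Z_i$ is replaced by $Z_0$. Our bound has three ingredients.

**Costs.** Define the *reuse weight* $r_{i,t}\triangleq(\mathrm d\nu_t^i/\mathrm d\nu_t)(W_t)$ and the cost

$$c_t\triangleq b_t\sum_{i\in\mathcal B_t}\mathbb E\Big[r_{i,t-1}^2\,\mathsf C\Big(g(W_{t-1},Z_i),g(W_{t-1},Z_0);\frac{m_tb_t}{\eta_t}\Big)\Big].\tag{4}$$

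These are well defined by induction, with the convention $0\cdot\infty=0$. We have $r_{i,0}=1$. If $\nu^i_{t-1}\ll\nu_{t-1}$ and $c_t<\infty$, then $\nu_t^i\ll\nu_t$ almost surely. We assume that all $c_t$ are finite.

**Decay factors.** Let $Q_t\in[0,1]$ be any constants such that, almost surely, for all square-integrable $\varphi$,

$$\mathsf{Var}\big(\mathbb E[\varphi(W_T)\mid W_t,\mathcal D]\,\big|\,\mathcal D\big)\le Q_t\,\mathsf{Var}(\varphi(W_T)\mid\mathcal D).\tag{5}$$

The choice $Q_t=1$ is always valid. By Lemma 1, so is any uniform bound on the Dobrushin coefficient of $\mathsf P_{t+1}\cdots\mathsf P_T$. If $\mathcal W$ has diameter $D$ and $\|g\|\le K$, this includes the factor $\prod_{s>t}\delta(D+2\eta_sK,m_s)$ used in (2).

**Scale of the loss.** Suppose that $\sigma_0^2=\mathsf{Var}(\ell(W_T,Z_0))$ is finite, and let

$$\sigma^2\triangleq\inf_{a:\ a(W_T)\in L^2}\mathbb E\,\mathsf{Var}\big(\ell(W_T,Z_0)-a(W_T)\,\big|\,\mathcal D\big).$$

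Taking $a=0$ gives $\sigma\le\sigma_0$, and hence $\sigma\le A/2$ for losses in $[0,A]$. Taking $a=L_\mu$ shows that $\sigma$ is at most any uniform sub-Gaussian constant of $\ell(w,Z)$.

For $i\in\mathcal B_t$, let $\lambda_{i,t}$ be the likelihood ratio of step $t$ with $Z_0$ in place of $Z_i$ against the actual step. It is computed given $(\mathcal D,W_{t-1})$ and evaluated at the actual point before projection. Put

$$\xi_{i,t}\triangleq r_{i,t-1}(\lambda_{i,t}-1),$$

with $\xi_{i,t}=0$ where $r_{i,t-1}=0$. Let $\mathcal F_t$ be generated by $\mathcal D,W_0,N_1,\dots,N_t$.

**Lemma 5.** *We have $\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0$ and $\mathbb E\big(\sum_{i\in\mathcal B_t}\xi_{i,t}\big)^2\le c_t$. Moreover,*

$$r_{i,t}-1=\sum_{s\le t:\ i\in\mathcal B_s}\mathbb E[\xi_{i,s}\mid W_t,\mathcal D].\tag{6}$$

*Proof.* The replacement moves the input of the noise channel by $(\eta_t/b_t)\big(g(W_{t-1},Z_i)-g(W_{t-1},Z_0)\big)$. So, given $\mathcal F_{t-1}$ and on $\{r_{i,t-1}>0\}$, the ratio $\lambda_{i,t}$ has mean one and variance equal to the value of $\mathsf C$ in (4). This and Cauchy–Schwarz give the first two claims.

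For the third, telescope:

$$\nu_t^i-\nu_t=\sum_{s=1}^t\nu^i_{s-1}(\mathsf P_s^i-\mathsf P_s)\mathsf P_{s+1}\cdots\mathsf P_t.$$

The $s$-th term vanishes unless $i\in\mathcal B_s$. In that case it integrates a bounded function $\varphi$ to $\mathbb E[\xi_{i,s}\varphi(W_t)\mid\mathcal D]$. ∎

The order of the telescoping matters. All kernels after time $s$ belong to the actual run, so the terms for different data points are martingale differences in one common filtration. This leads to our first main result.

**Theorem 6.** *For any batch schedule and any noise distribution,*

$$|\mathsf{gen}|\le\frac\sigma n\Psi,\qquad \Psi\triangleq\max\Big\{\sum_{t=1}^T\sqrt{c_tx_t}\ :\ x_t\ge0,\ \sum_{s\le t}x_s\le Q_t\text{ for all }t\Big\}.$$

*Furthermore, for every $\alpha\in[0,1)$,*

$$\Psi\le\min\Big\{\sum_{t=1}^T\sqrt{c_tQ_t},\ \Big(\frac1{1-\alpha}\sum_{t=1}^Tc_tQ_t^{\alpha}\Big)^{1/2}\Big\}.\tag{7}$$

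*Proof.* See Appendix C.1. ∎

In a single pass, $r_{i,t-1}=1$ for $i\in\mathcal B_t$, and $W_{t-1},Z_i,Z_0$ are independent. The first expression in (7) is then exactly the sum in (2). If $c_t=c$ and $Q_t=q^{T-t}$, that sum has order $\sqrt c\,\min\{T,(1-q)^{-1}\}$. The second expression replaces this minimum by its square root.

With several passes, we must control the reuse weights. We do so under two assumptions.

**Assumption 1 (Epochs).** All batches have size $b$. Time is divided into consecutive epochs of $J$ iterations, the last possibly shorter. Within each epoch the batches are disjoint.

This covers cyclic order, a single shuffle, random reshuffling, and any other data-independent ordering of each epoch.

**Assumption 2 (Gaussian Noise & Bounded Updates).** The noise is standard Gaussian, $\eta_t=\eta$, $m_t=m$ and $\|g\|_2\le K$. The set $\mathcal W$ is closed and convex, and the projection is Euclidean.

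Call a positive integer $\tau$ a *memory length* if, for all data, any $\tau$ consecutive kernels $\mathsf P_t$ compose to a kernel with Dobrushin coefficient at most $1/2$. The value $T+1$ qualifies vacuously, and Section 5.2 gives a value independent of $T$ for compact $\mathcal W$. Fix a memory length and set

$$\varepsilon=\frac{\eta K}m,\qquad\bar T=\min\{T,\tau\},\qquad k=\min\Big\{J,\ \max\Big\{1,\Big\lfloor\frac1{100\varepsilon^2}\Big\rfloor\Big\}\Big\}.$$

We will require

$$\frac{\varepsilon^2}{b^2}\Big(1+\frac{\lceil\bar T/J\rceil}{k}\Big)\le10^{-6}.\tag{8}$$

We have not optimized the constants.

**Lemma 7.** *Under Assumptions 1 and 2 and condition (8), $\|r_{i,t-1}\|_{L^4}\le2$ whenever $i\in\mathcal B_t$.*

*Proof.* We condition on $\mathcal D$ throughout. Fix $i$, and call $s$ a *visit* if $i\in\mathcal B_s$. We use induction over the visits. At the first one the weight is $1$.

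Let $t$ be a later visit, and apply (6) at time $t-1$. After rescaling by $1/m$, every drift has norm at most $\varepsilon$. The replacement moves a channel input by at most $h\triangleq2\varepsilon/b\le1/5$.

*The recent visit.* Since $k\le J$, at most one earlier visit $s$ has $t-s<k$. By the one-step case of Lemma 4 and the induction hypothesis, its term in (6) has $L^4$ norm at most $10h$.

*Smoothing the other visits.* For a visit $s\le t-k$, define

$$Y_s\triangleq\mathbb E[\xi_{i,s}\mid W_{s-1},W_{s+k-1}].$$

By the Markov property, replacing $\xi_{i,s}$ by $Y_s$ does not change its term in (6), and $\mathbb E[Y_s\mid\mathcal F_{s-1}]=0$. Given $W_{s-1}$, the variable $\mathbb E[\lambda_{i,s}\mid W_{s-1},W_{s+k-1}]$ is the $k$-step likelihood ratio of Lemma 4. The induction hypothesis therefore gives

$$\|Y_s\|_{L^4}\le10h/\sqrt k.$$

*Summing the other visits.* Group them by the parity of their epoch and by the value $u=\lfloor(t-s-k)/\tau\rfloor$. Visits in one group are at least $J\ge k$ apart. So a group has at most $\lceil\bar T/J\rceil$ members, and its variables $Y_s$ are martingale differences. By (3), their sum $Y$ satisfies

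$$\|Y\|_{L^4}\le10h\sqrt{3\lceil\bar T/J\rceil/k}.$$

The variable $Y$ is centered and determined by the path up to time $t'=t-1-u\tau$. The kernel from $W_{t'}$ to $W_{t-1}$ has Dobrushin coefficient at most $2^{-u}$. Applying Lemma 1 to $\mathbb E[Y\mid W_{t'}]$ yields

$$\|\mathbb E[Y\mid W_{t-1}]\|_{L^4}\le2^{1-u/4}\|Y\|_{L^4}.$$

There are two parities, and $\sum_{u\ge0}2^{1-u/4}<13$. Hence, by (8),

$$\|r_{i,t-1}-1\|_{L^4}\le10h+451h\sqrt{\lceil\bar T/J\rceil/k}\le461\cdot2\cdot10^{-3}<1.\qquad∎$$

Combining Lemma 7 with Theorem 6 gives our second main result. Define the gradient discrepancy along the actual run by

$$v_t\triangleq\Big(\frac1b\sum_{i\in\mathcal B_t}\mathbb E\|g(W_{t-1},Z_i)-g(W_{t-1},Z_0)\|_2^4\Big)^{1/4}.$$

**Theorem 8.** *Under Assumptions 1 and 2 and condition (8),*

$$|\mathsf{gen}|\le\frac{3\sigma\eta}{nm}\Big(\sum_{t=1}^Tv_t^2\;2^{-\lfloor(T-t)/\tau\rfloor/2}\Big)^{1/2}.$$

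**Corollary 9.** *There are universal constants $c_*,C_*>0$ with the following property. Suppose Assumptions 1 and 2 hold, $n=bJ$ and $\ell\in[0,A]$. If $\varepsilon\le c_*b$ and $\min\{T,\tau\}\le c_*nb/\varepsilon^4$, then*

$$|\mathsf{gen}|\le\frac{C_*A\varepsilon}{n}\sqrt{\min\{T,\tau\}}.$$

*Proof of both statements.* See Appendix C.2. ∎

## 5 Applications

### 5.1 Differentially Private Stochastic Gradient Descent (DP-SGD)

In the normalization of Wang et al. (2021), DP-SGD is (1) with $m_t=\eta_t=\eta$ and a single pass. Let $V_t$ be the trace of the covariance matrix of $g(W_{t-1},Z_0)$.

**Proposition 10.** *Suppose the coordinates of the noise are i.i.d. standard Gaussian or i.i.d. standard Laplace. If $\|g\|_2\le K$ and $b_t\ge2K$ for all $t$, then*

$$|\mathsf{gen}|\le\frac{3\sigma}n\Big(\sum_{t=1}^TV_t\sqrt{Q_t}\Big)^{1/2}.$$

*Proof.* See Appendix D.1. ∎

For Gaussian noise, the KL bound of Wang et al. is proportional to $n^{-1}\sum_t\sqrt{V_tQ_t}$ and needs a sub-Gaussian loss. Their Laplace bounds are also sums over $t$, and each term carries an additional factor $\sqrt{b_t}$.

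### 5.2 Stochastic Gradient Langevin Dynamics (SGLD)

Projected SGLD at inverse temperature $\beta$ has $m^2=2\eta/\beta$, so $\varepsilon^2=\beta\eta K^2/2$. Let $\mathcal W$ have diameter $D\in(0,\infty)$, and put

$$\rho=\sqrt{\beta K(D+2\eta K)},\qquad\Gamma=\frac{\rho^2}{4\bar\Phi(\rho)}.$$

**Proposition 11.** *Suppose Assumptions 1 and 2 hold, $n=bJ$ and $\ell\in[0,A]$. If $\varepsilon\le c_*b$ and $\varepsilon^2\Gamma\le c_*nb$, then for every $T$,*

$$|\mathsf{gen}|\le\frac{C_*A}{n}\sqrt{\min\{\beta K^2\eta T/2,\ \Gamma\}}.$$

*Proof.* See Appendix D.2. ∎

For any $n$, both conditions hold once $\eta$ is small enough, and $\Gamma$ stays bounded as $\eta\to0$. By contrast, the one-step factor $q=\delta(D+2\eta K,m)$ in (2) satisfies $(1-q)^{-1}\ge\exp(\beta D^2/(16\eta))$.

## 6 Lower Bounds

Consider cyclic order: the data are split into $J=n/b$ batches, which are visited in the same order in every epoch. Let $T$ be a multiple of $J$, and fix $\eta,m,K,A$. Define $\mathcal G(T)$ as the supremum of $|\mathsf{gen}|$ over all problems satisfying Assumption 2 with $\ell\in[0,A]$, in any dimension and on any compact convex domain.

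**Theorem 12.**

*(a) $\mathcal G(T)\ge A\big(1-2\bar\Phi(\varepsilon\sqrt T/(2n))\big)$.*

*(b) If $\varepsilon\le1$ and $T\ge2\cdot10^4\,(nb/\varepsilon^4)\log^5(100T)$, then $\mathcal G(T)\ge A/3$.*

*(c) Suppose the output may be any function of $(W_0,\dots,W_T)$. Then the corresponding supremum is at least $A/3$ as soon as $T\ge8(nb/\varepsilon^2)\log(J+1)$.*

*Proof.* See Appendix E. ∎

Together with Corollary 9, this gives the following for $\varepsilon\le\min\{1,c_*b\}$:

$$\mathcal G(T)\asymp\begin{cases}A\min\{1,\varepsilon\sqrt T/n\},&T\le c_*nb/\varepsilon^4,\\[2pt] A,&T\ge2\cdot10^4\,(nb/\varepsilon^4)\log^5(100T).\end{cases}$$

Part (c) shows that the first line is a property of the last iterate that the trajectory does not share.

The way $\Psi$ combines costs and decay factors is also tight, as a standard problem shows.

**Proposition 13.** *Let $\mathcal W=\mathbb R$, $\mu=N(0,v^2)$, $\ell(w,z)=(w-z)^2/2$, $g(w,z)=w-z$ and $W_0=0$. Run one pass with Gaussian noise and constant $b$, $m$ and $\eta\in(0,1)$. Suppose $y=(\eta v/(bm))^2<1/4$. With the smallest factors $Q_t$ satisfying (5),*

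$$\mathsf{gen}\le\frac\sigma n\Psi\le\Big(\frac{(1-4y)^{-1/2}-1}{y}\Big)^{1/2}\mathsf{gen}.$$

*The factor on the right does not depend on $T$ and tends to $\sqrt2$ as $y\to0$.*

*Proof.* See Appendix E.3. ∎

## 7 Conclusion

A decay factor is compatible with arbitrary data reuse, and the contributions of the iterations add in squares. For Gaussian noise, the resulting bound identifies the worst-case gap in cyclic order up to constants, outside a polylogarithmic window around $T=nb/\varepsilon^4$.

The results have some limits. Theorem 6 needs finite $\chi^2$ costs, so it does not replace the total variation bound of Wang et al. for noise with bounded support. The constant $\Gamma$ is exponential in $\beta KD$, and we do not claim that it is optimal. The update direction in Theorem 12(b) is allowed by (1) but is not constructed as a gradient, so smooth gradient fields may admit a longer horizon.

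## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* Let $\psi$ be bounded and centered. Apply the $\chi^2$ contraction to $(1+s\psi)P_X$ and $P_X$ for small $s>0$. This gives

$$\|\mathbb E[\psi(X)\mid Y]\|_{L^2}^2\le q\|\psi(X)\|_{L^2}^2.$$

The bound extends to all centered $\psi\in L^2$ by density. The adjoint operator has the same norm, which is the first claim.

Now consider the operator $\psi\mapsto\mathbb E[\psi(X)\mid Y]-\mathbb E\psi(X)$. By total variation contraction, its $L^1$ norm is at most $2q$. Its $L^\infty$ norm is at most $2$. The Riesz–Thorin theorem bounds its $L^4$ norm by $(2q)^{1/4}2^{3/4}=2q^{1/4}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

Given the past, the $j$-th factor of $\Lambda$ changes the law of $N_j$ to $N(u_j,I)$. This proves the first claim.

For the second, take fresh independent $G_j\sim N(0,1)$. Put $s_j=(\theta_j^2-\|u_j\|_2^2)^{1/2}$ and $\Lambda'=\Lambda\prod_je^{s_jG_j-s_j^2/2}$. Given the past, $\langle u_j,N_j\rangle+s_jG_j$ is $N(0,\theta_j^2)$. Hence $\Lambda'$ has the law of $\mathcal E_\theta$. Since $\mathbb E[\Lambda'\mid N_1,\dots,N_k]=\Lambda$, Jensen's inequality finishes the proof. ∎

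### B.2 Proof of Lemma 3

Run $X$ from $x$ with noises $N_j$. Run $Y$ from $y$ with noises $N_j-u_j$, where

$$u_j=a_j(Y_{j-1})-a_j(X_{j-1})+\frac{Y_{j-1}-X_{j-1}}{k-j+1}.$$

Since $\Pi$ is non-expansive, induction gives $\|Y_j-X_j\|_2\le\|x-y\|_2(k-j)/k$. Thus $Y_k=X_k$ and $\|u_j\|_2\le2\varepsilon+\|x-y\|_2/k$.

By Lemma 2, under the density $\Lambda$ the process $Y$ is the chain started at $y$. This proves the identity. The total variation distance is then at most

$$\mathbb E(1-\Lambda)_+\le\mathbb E(1-\mathcal E_\theta)_+=1-2\bar\Phi(\theta/2).\qquad∎$$

### B.3 Proof of Lemma 4

Put $p=6/5$ and $\gamma=\|G\|_{L^6}=15^{1/6}$. Let $H\varphi(x)=\mathbb E\varphi(\Pi(x+N))$ be the kernel without drift. For bounded $\varphi$, the function $H\varphi$ is smooth.

**Step 1: no drift.** Apply Lemma 3 with zero drift, then Hölder's inequality and Lemma 2:

$$|H^l\varphi(y)-H^l\varphi(x)|\le\big(H^l|\varphi|^p(x)\big)^{1/p}\,\|\mathcal E_\theta-1\|_{L^6},\qquad\theta=\frac{\|x-y\|_2}{\sqrt l}.$$

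As $\theta\to0$, we have $\|\mathcal E_\theta-1\|_{L^6}/\theta\to\gamma$. Therefore, pointwise,

$$\|\nabla H^l\varphi\|_2\le\gamma\,l^{-1/2}\big(H^l|\varphi|^p\big)^{1/p}.\tag{9}$$

**Step 2: expansion in the drift.** Fix a bounded function $f$. Define

$$F_j(x)=\mathbb E[f(X_k)\mid U_j=x],\qquad R_j(w)=F_j(w+a_j(w))-F_j(w).$$

Then $F_k=Hf$ and $F_j=H(F_{j+1}+R_{j+1})$. Iterating gives

$$F_j=H^{k-j+1}f+\sum_{s=j+1}^kH^{s-j}R_s.\tag{10}$$

We compare these terms with the value functions of a control problem:

$$B_k=H|f|^p,\qquad\hat B_j(w)=\max_{\|a\|_2\le\varepsilon}B_j(w+a),\qquad B_j=H\hat B_{j+1}\quad(j<k).$$

These functions are bounded and continuous. Since $\hat B_s\ge B_s$, we have $H^{k-j+1}|f|^p\le B_j$ and $H^{s-j}\hat B_s\le B_j$ for $s>j$.

We claim that

$$\|\nabla F_j\|_2\le2\gamma\,(k-j+1)^{-1/2}B_j^{1/p}.\tag{11}$$

For $j=k$ this follows from (9). Suppose it holds for all $s>j$. The mean value theorem gives

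$$|R_s|\le2\gamma\varepsilon\,(k-s+1)^{-1/2}\hat B_s^{1/p}.$$

Applying (9) to each term of (10), and writing $l=k-j+1$, we obtain

$$\|\nabla F_j\|_2\le\gamma B_j^{1/p}\Big(l^{-1/2}+2\gamma\varepsilon\sum_{u=1}^{l-1}\frac1{\sqrt{u(l-u)}}\Big).$$

By convexity, the sum is at most $\int_0^l(u(l-u))^{-1/2}\,\mathrm du=\pi$. Since $2\gamma\pi<10$ and $10\varepsilon\le k^{-1/2}\le l^{-1/2}$, claim (11) follows.

**Step 3: return to the actual chain.** Let $x'$ lie on the segment from $x$ to $y$. Choose measurable maximizers $a_j'(w)$ in the definition of $\hat B_j$. Then $B_1(x')$ is the expectation of $|f(X_k)|^p$ for the chain started at $x'$ with drifts $a_j'$.

Apply Lemma 2 to the actual chain started at $x$, with

$$u_1=x'-x,\qquad u_j=a_j'(X_{j-1})-a_j(X_{j-1})\quad(j\ge2).$$

This gives $B_1(x')=\mathbb E_x[\Lambda|f(X_k)|^p]$, where $\Lambda$ has size $\theta$ with

$$\theta^2\le\tfrac1{25}+4\varepsilon^2(k-1)\le\tfrac2{25}.$$

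Also $\|\Lambda\|_{L^{10}}\le e^{9\theta^2/2}$. Hölder's inequality with exponents $10$ and $10/9$ yields

$$B_1(x')^{1/p}\le e^{0.3}\|f\|_{L^{4/3}(P_x)}.$$

Integrate (11) along the segment and use $2\gamma e^{0.3}<5$:

$$|F_1(y)-F_1(x)|\le\frac{5\|x-y\|_2}{\sqrt k}\|f\|_{L^{4/3}(P_x)}.$$

The lemma follows from the duality of $L^{4/3}$ and $L^4$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 6

Subtracting $a(w)$ from the loss does not change the gap. It therefore suffices to prove the bound for real-valued losses, with $\sigma^2$ replaced by

$$\tilde\sigma^2=\mathbb E\,\mathsf{Var}(\varphi\mid\mathcal D),\qquad\varphi=\ell(W_T,Z_0).$$

Exchanging $Z_i$ and $Z_0$, as in stability arguments (Bousquet and Elisseeff, 2002), gives $\mathbb E\ell(W_T,Z_i)=\mathbb E[r_{i,T}\varphi]$. This is finite because $r_{i,T}\in L^2$ by Lemma 5.

Put $\xi_t=\sum_{i\in\mathcal B_t}\xi_{i,t}$ and $M_t=\mathbb E[\varphi\mid\mathcal F_t]$. By Lemma 5,

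$$\mathsf{gen}=-\frac1n\sum_{t=1}^T\mathbb E[\xi_t\varphi]=-\frac1n\sum_{t=1}^T\mathbb E[\xi_t(M_t-M_{t-1})].$$

If $\tilde\sigma=0$, all increments of $M$ vanish and so does the gap. Otherwise let $x_t=\mathbb E(M_t-M_{t-1})^2/\tilde\sigma^2$. Cauchy–Schwarz gives

$$|\mathsf{gen}|\le\frac{\tilde\sigma}n\sum_t\sqrt{c_tx_t}.$$

By the Markov property, $M_t=\mathbb E[\varphi\mid W_t,\mathcal D]$. Orthogonality of the increments and (5) then give

$$\tilde\sigma^2\sum_{s\le t}x_s=\mathbb E(M_t-M_0)^2\le\mathbb E\,\mathsf{Var}(M_t\mid\mathcal D)\le Q_t\tilde\sigma^2.$$

So $(x_t)$ is feasible in the definition of $\Psi$, which proves the first claim.

For (7), let $(x_t)$ be feasible. The first bound follows from $x_t\le Q_t$. For the second, put $X_t=\sum_{s\le t}x_s\le Q_t\le1$. Summing only over indices with $x_t>0$,

$$\Big(\sum_t\sqrt{c_tx_t}\Big)^2\le\sum_tc_tX_t^\alpha\cdot\sum_tx_tX_t^{-\alpha}\le\sum_tc_tQ_t^\alpha\int_0^1x^{-\alpha}\,\mathrm dx.\qquad∎$$

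### C.2 Proof of Theorem 8 and Corollary 9

Write $\Delta_{i,t}=\|g(W_{t-1},Z_i)-g(W_{t-1},Z_0)\|_2$. By (8), $\eta\Delta_{i,t}/(bm)\le1/5$. So the Gaussian cost in (4) is at most $1.025\,(\eta\Delta_{i,t}/(bm))^2$. In particular it is bounded, and all $c_t$ are finite by induction using (6).

Cauchy–Schwarz, Lemma 7 and concavity of the square root give

$$c_t\le4.1\,\frac{\eta^2}{bm^2}\sum_{i\in\mathcal B_t}\big(\mathbb E\Delta_{i,t}^4\big)^{1/2}\le4.1\,\frac{\eta^2v_t^2}{m^2}.$$

Apply Theorem 6 with $Q_t=2^{-\lfloor(T-t)/\tau\rfloor}$ and $\alpha=1/2$. Since $8.2<9$, Theorem 8 follows.

For the corollary, note that $1/k\le1/J+200\varepsilon^2$. With $n=bJ$, the left side of (8) is therefore at most

$$\frac{2\varepsilon^2}{b^2}+\frac{\varepsilon^2\bar T}{n^2}+\frac{200\varepsilon^4\bar T}{nb}.$$

Choose $c_*$ so that the first and third terms sum to at most $5\cdot10^{-7}$.

If the middle term exceeds $5\cdot10^{-7}$, the claim follows from $|\mathsf{gen}|\le A$ for a suitable $C_*$. Otherwise Theorem 8 applies. Using $\sigma\le A/2$, $v_t\le2K$ and $\sum_t2^{-\lfloor(T-t)/\tau\rfloor/2}\le4\bar T$, we get $|\mathsf{gen}|\le6A\varepsilon\sqrt{\bar T}/n$. ∎

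## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 10

For Laplace noise, direct integration (as in Wang et al., 2021) gives

$$1+\mathsf C(x,x';m)=\prod_j\Big(\tfrac23e^{u_j}+\tfrac13e^{-2u_j}\Big),\qquad u_j=|x_j-x_j'|/m.$$

The logarithm of a factor vanishes at $u_j=0$, as does its derivative. For $u_j\ge0$, its second derivative has the form $9p(1-p)$ with $p\ge2/3$, which is at most $2$. So for both noise laws,

$$\mathsf C(x,x';m)\le\exp(\|x-x'\|_2^2/m^2)-1.$$

In (4) the weights equal one, and the exponent is at most $(2K/b_t)^2\le1$. Hence, for $i\in\mathcal B_t$,

$$c_t\le(e-1)\,\mathbb E\|g(W_{t-1},Z_i)-g(W_{t-1},Z_0)\|_2^2\le2(e-1)V_t.$$

The last step holds because the two vectors are i.i.d. given $W_{t-1}$. Now apply Theorem 6 with $\alpha=1/2$ and use $4(e-1)<9$. ∎

### D.2 Proof of Proposition 11

Let $l=\lceil D/(2\eta K)\rceil$. Then $D/m\le2\varepsilon l$ and $4\varepsilon^2l\le\rho^2$. Rescale by $1/m$ and apply Lemma 3 over $l$ steps, where $\theta/2\le2\varepsilon\sqrt l\le\rho$. Any $l$ consecutive steps thus have Dobrushin coefficient at most $1-2\bar\Phi(\rho)$.

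By submultiplicativity, $\tau=l\lceil1/(2\bar\Phi(\rho))\rceil$ is a memory length. It satisfies $\varepsilon^2\tau\le\Gamma$. Consequently $\varepsilon^4\tau\le c_*nb$, and Corollary 9 applies for every $T$. ∎

## Appendix E. Proofs for Section 6

In the proof of Theorem 12 we rescale so that $m=1$, and we start at $W_0=0$. We specify the *drift* $-\eta g$, whose norm may be at most $\varepsilon$.

We analyze the algorithm without projection. Taking $\mathcal W$ to be a large ball makes the probability that a projection ever acts arbitrarily small. If two runs agree with probability $1-p$, their gaps differ by at most $2Ap$.

### E.1 Proof of Theorem 12(a) and (c)

Let $\mu$ be uniform on $[d]$. Let the drift for the point $z$ be $\varepsilon e_z$, where $e_z$ is the $z$-th basis vector. As $d\to\infty$, the points $Z_0,\dots,Z_n$ are distinct with probability tending to one. We compute on this event.

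For (a), coordinate $Z_0$ of $W_T$ is $N(0,T)$, while coordinate $Z_i$ is $N(\varepsilon T/n,T)$. The loss $\ell(w,z)=A\,\mathbb I\{w_z\le\varepsilon T/(2n)\}$ gives the stated gap.

For (c), let $M=T/J$ be the number of epochs and $a=\varepsilon\sqrt M/b$. Output the vector with coordinates

$$y_z=\max_{j\in[J]}\ M^{-1/2}\sum_{t\equiv j\ (\mathrm{mod}\ J)}(W_t-W_{t-1})_z.$$

For the fresh point, $y_z$ is a maximum of $J$ standard Gaussians. For a training point, one term in the maximum is $N(a,1)$. The loss $A\,\mathbb I\{y_z\le a/2\}$ therefore has limiting gap at least

$$A\big(1-(J+1)\bar\Phi(a/2)\big).$$

This is at least $A/2$, because $a^2=\varepsilon^2T/(nb)\ge8\log(J+1)$ and $\bar\Phi(x)\le\frac12e^{-x^2/2}$. ∎

### E.2 Proof of Theorem 12(b)

The construction records the data of each short window in its own coordinate. A slow expansion then protects that coordinate from later noise, in the spirit of linear feedback coding (Schalkwijk and Kailath, 1966). The loss is a correlation test of the kind used in tracing attacks (Dwork et al., 2015).

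Put $\zeta=\log(100T)>4$ and $M=T/J$. In this proof the window length is

$$k=\lceil288\zeta^3/\varepsilon^2\rceil\le289\zeta^3/\varepsilon^2.$$

If $k>J$, the hypothesis gives $\varepsilon^2T/n^2\ge69\zeta^2$, and part (a) suffices. So assume $k\le J$.

**Windows.** Let $R=\lfloor J/k\rfloor$. For $j=(l,q)\in[M]\times[R]$, set $s_j=(l-1)J+(q-1)k$. Window $j$ consists of the times $s_j<t\le s_j+k$. The windows are disjoint. Windows with the same $q$ use the same $kb$ points, which we call group $q$. The groups together contain at least half of the data.

Let $\mu$ be uniform on $\{-1,1\}^{MR}$.

**An ideal linear process.** Coordinate $j$ starts at zero and evolves as $x_t=x_{t-1}+(\text{drift})+N_{t,j}$. Let $\kappa=(1+1/\zeta)/2$, and define

$$u_t=s_j-t+k\quad(t\le s_j),\qquad u_t=t-s_j\quad(t\ge s_j+k).$$

The drift at time $t$ is

$$\begin{cases}-x_{t-1}/u_{t-1},&t\le s_j,\\[2pt] \frac{\varepsilon}{2b}\sum_{i\in\mathcal B_t}Z_{i,j},&s_j<t\le s_j+k,\\[2pt] \big((u_t/u_{t-1})^\kappa-1\big)x_{t-1},&t>s_j+k.\end{cases}$$

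Different coordinates are independent.

For $t\le s_j$, we have $x_t/u_t=\sum_{s\le t}N_{s,j}/u_s$. So $x_t$ is Gaussian with variance at most $2u_t$. At the end of the window, its variance proxy is at most $2k+k+k\varepsilon^2/(4b)\le4k$.

After the window, each step adds $(k/u_t)^\kappa N_{t,j}$ to the rescaled variable $(k/u_t)^\kappa x_t$. The total added variance is at most

$$\sum_{u>k}(k/u)^{1+1/\zeta}\le k\zeta.$$

The rescaled variable therefore has proxy at most $2\zeta k$. Its final value is

$$y_j=\frac{\varepsilon}{2b}\sum_{i\in\text{group }q}Z_{i,j}+(\text{an independent centered Gaussian}).\tag{12}$$

Since $T^{1/\zeta}\le e$, the variable $x_t$ itself has proxy at most $2e\zeta u_t\le6\zeta u_t$.

**The drift is small.** Outside its window, the drift of coordinate $j$ is a deterministic multiple of $x_{t-1}$, with coefficient at most $1/u_{t-1}$ in absolute value. Its proxy is thus at most $6\zeta/u_{t-1}$.

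There are at most $T^2$ pairs $(j,t)$. So with probability at least $1-2T^2e^{-3\zeta}\ge0.99$, each of these drifts has square at most $36\zeta^2/u_{t-1}$.

Fix $t$. Among the windows that have ended, the values $u_{t-1}$ are at least $k$ and are spaced at least $k$ apart. The same holds among the windows that have not begun. Hence

$$\sum_j\frac1{u_{t-1}}\le\frac{2(1+\log T)}k\le\frac{2\zeta}k.$$

On the event above, the state-dependent part of the drift has squared norm at most $72\zeta^3/k\le\varepsilon^2/4$ at all times.

In the actual algorithm, clip this part to norm $\varepsilon/2$. The remaining part is $(\varepsilon/2)z_je_j$ for the active window $j$, if there is one. The total drift then always has norm at most $\varepsilon$.

**Removing the dependence on time.** Add $d'$ coordinates with zero drift, and call their vector $W'_t$. The variable $\|W'_{t-1}\|_2^2/d'$ has mean $t-1$ and variance at most $2T^2/d'$. Take $d'\ge800T^3$. By Chebyshev's inequality, rounding this variable recovers $t-1$ for all $t\le T$ with probability at least $0.99$.

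Use the rounded value as a clock, and set the drift to zero if the clock is out of range. The drift is now a function of $(w,z)$ alone. With a sufficiently large ball as $\mathcal W$, the resulting instance of (1) agrees with the ideal process with probability at least $0.97$.

**The loss.** Let $y_j(w)=(k/(T-s_j))^\kappa w_j$, and define

$$H_q(w,z)=\sum_{l=1}^My_{(l,q)}(w)\,z_{(l,q)},\qquad\ell(w,z)=A\,\mathbb I\Big\{\max_qH_q(w,z)\le\frac{M\varepsilon}{4b}\Big\}.$$

Consider the ideal process. For a fresh point, each $H_q$ is centered with proxy $2\zeta kM$. For a point in group $q$, equation (12) shows that $H_q$ equals $M\varepsilon/(2b)$ plus a centered variable with that proxy.

A one-sided deviation of size $M\varepsilon/(4b)$ has probability at most

$$\exp\Big(-\frac{M\varepsilon^2}{64b^2\zeta k}\Big)\le e^{-\zeta},$$

because $M\ge2\cdot10^4\zeta^5b^2/\varepsilon^4$ and $64\cdot289<2\cdot10^4$.

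Since $Re^{-\zeta}\le0.01$, the ideal process has expected test loss at least $0.99A$. Its expected training loss is at most $0.51A$. The actual gap is therefore at least $0.48A-0.06A>A/3$. ∎

### E.3 Proof of Proposition 13

Let $a_t=(1-\eta)^{T-t}$ and $\omega^2=\sum_ta_t^2$. Then

$$W_T=\sum_ta_t\Big(\frac\eta b\sum_{i\in\mathcal B_t}Z_i+mN_t\Big),\qquad\mathsf{gen}=\frac1n\sum_i\mathbb E[W_TZ_i]=\frac{\eta v^2}n\sum_ta_t.$$

Subtracting $w^2/2$ from the loss shows that $\sigma\le mv\omega$. A Gaussian integral gives $c_t=c\triangleq b^2\big((1-4y)^{-1/2}-1\big)$.

Given $\mathcal D$, the pair $(W_t,W_T)$ is Gaussian. The maximal correlation of a Gaussian pair is its absolute correlation (Gebelein, 1941). Hence $Q_t=\sum_{s\le t}a_s^2/\omega^2$.

Let $(x_t)$ be feasible for $\Psi$. The sequence $\omega/a_t$ is non-increasing, so summation by parts gives $\sum_tx_t\omega/a_t\le\sum_ta_t/\omega$. Therefore

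$$\sum_t\sqrt{x_t}\le\frac12\sum_t\Big(\frac{x_t\omega}{a_t}+\frac{a_t}\omega\Big)\le\frac1\omega\sum_ta_t.$$

It follows that $\sigma\Psi/n\le(mv\sqrt c/n)\sum_ta_t$. Dividing by $\mathsf{gen}$ gives the stated factor. The other inequality is Theorem 6. ∎

## References

- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bulletin des Sciences Mathématiques, 2006.
- A. Banerjee, T. Chen, X. Li and Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. ICML, 2022.
- J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
- O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- J. Cohen, J. Kemperman and G. Zbăganu. *Comparisons of Stochastic Matrices.* Birkhäuser, 1998.
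- J. Dong, A. Roth and W. Su. Gaussian differential privacy. Journal of the Royal Statistical Society B, 2022.
- B. Dupuis, M. Haddouche, G. Deligiannidis and U. Simsekli. Generalization bounds for Markov algorithms through entropy flow computations. arXiv:2502.07584, 2025.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.
- T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. NeurIPS, 2021.
- V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
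- V. Feldman and M. Shenfeld. Privacy amplification by random allocation. arXiv:2502.08202, 2025.
- F. Futami and M. Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. NeurIPS, 2023.
- H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM, 1941.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
- D. Lee, W. Lu, A. Makur and J. Singh. Doeblin curves. arXiv:2606.19859, 2026.
- J. Li, X. Luo and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.
- W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.
- A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.
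- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. Journal of Theoretical Probability, 2009.
- J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Transactions on Information Theory, 1966.
- H. Wang, R. Gao and F. P. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. arXiv:2102.02976, 2021; journal version in JMLR.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
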